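# Pools Are Cycles: The Exact Learning Capacity of PAV-AdaBoost

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAV-AdaBoost adds real-valued weak hypotheses after passing each through a monotone function fitted by isotonic regression. It has infinite VC dimension and has been observed to overtrain. We determine exactly what an irrelevant weak hypothesis costs it. At every sample size, for any labels, any other weak hypotheses and any convex loss, the fit obtained with $n$ independent irrelevant scores has the same distribution as the *linear* fit on the cycle indicators of $n$ random permutations. From this identity we derive two sharp thresholds. The capacity for random labels is $2n(\ln n+\ln\ln n+\gamma-1+o(1))$, and we find the limiting shape of the transition. When informative scores are also present, a sample of size $m$ becomes perfectly fitted as $n\ln m/m$ crosses an explicit constant. These are the analogues, for sums of monotone functions, of the theorems of Cover and of Candès and Sur for linear classifiers.

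**Keywords:** boosting, isotonic regression, learning capacity, random permutations, phase transition

## 1. Introduction

In the confidence-rated AdaBoost of Schapire and Singer (1999) a weak hypothesis is a real score, and the final classifier thresholds a linear combination of scores. Wilbur, Yeganova, and Kim (2005) replaced each coefficient by a non-decreasing function fitted with the Pool Adjacent Violators (PAV) algorithm. Given scores $h_j$ and a sample $\{(x_i,y_i)\}_{i=1}^m$ with $y_i=\pm1$, their algorithm PAV-AdaBoost.finite converges to the minimum of

$$\sum_{i=1}^m \exp(-y_if(x_i)),\qquad f=\sum_j k_j\circ h_j, \tag{1}$$

over non-decreasing functions $k_j$ bounded by a constant $\lambda$. They showed that two scores already give infinite VC dimension. They also reported overtraining, and asked when linear AdaBoost should be preferred.

Call the sample *separable* if some $f$ as in (1), with no bound on the $k_j$, has $y_if(x_i)>0$ for all $i$. This is exactly when the algorithm, with $\lambda$ large enough, drives the training error to zero. For linear classifiers the onset of separability is well understood. Cover (1965) showed that $n$ features separate $2n$ random labels, and Candès and Sur (2020) located the threshold when the labels carry a signal. Liang and Sur (2022) analysed boosting in the separable regime. The theory of sums of monotone functions has instead concerned a fixed number of scores (Mammen & Yu, 2007; Chen & Samworth, 2016) or lattice designs (Ren, 2026). Labelings have been counted for the much larger class of all monotone functions (Gamarnik & Gaudio, 2019). None of these results locates the onset of separability for (1).

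We call $n$ of the scores *irrelevant* if they order the sample uniformly at random, independently of one another, of the labels and of the remaining scores. Independent continuous noise variables are an example. We show that such a score can be replaced, without changing the distribution of the fit, by the indicators of the cycles of a random permutation, used linearly. There are about $\ln m$ cycles. Their indicators are sparse and far from general position, so the linear theorems do not apply to them directly. We prove that, to first order, they nevertheless count as $\ln m$ Gaussian features.

Section 2 proves the exact identity. Section 3 determines the capacity for random labels. Section 4 finds the threshold in the presence of a signal, using a lemma on random cuts of a convex cone that is proved in an appendix. Section 5 discusses related work and limitations.

## 2. Pools and cycles

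Let $G_1,\dots,G_n$ be finite sets and let $V=\mathbb R^{G_1}\times\dots\times\mathbb R^{G_n}$. Usually each $G_j$ is the sample, and the component $v_j$ of $v\in V$ lists the values of $k_j\circ h_j$. The level sets of $v_j$ are its *pools*.

For a tuple $\tau$ of orderings of the $G_j$, let $C_\tau$ be the cone on which each $v_j$ is non-decreasing along $\tau_j$. For a tuple $\pi$ of partitions, let $L_\pi$ be the subspace on which each $v_j$ is constant on the blocks of $\pi_j$. For a tuple $\sigma$ of permutations, $L_\sigma$ denotes the subspace given by their partitions into cycles.

**Theorem 1.** *Let $\Phi:V\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, with $\Phi(0)<\infty$. If $\tau$ and $\sigma$ are uniformly random, then $\inf_{C_\tau}\Phi$ and $\inf_{L_\sigma}\Phi$ have the same distribution. If all these infima are attained, then the minimizers of least norm also have the same distribution.*

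**Proof:** Let $\Phi_\mu(v)=\min_u\{\Phi(u)+\|u-v\|^2/\mu\}$. This is a convex function with Lipschitz gradient. Put

$$\Psi_0=\Phi_\mu+\varepsilon\|\cdot\|^2,\qquad \Psi=\Psi_0+\langle \ell,\cdot\rangle .$$

Let $v^\tau$ and $v^\pi$ be the unique minimizers of $\Psi$ on $C_\tau$ and $L_\pi$.

If $v^\pi$ lies in a strictly smaller subspace $L_{\pi'}$, then $\ell\in-\nabla\Psi_0(L_{\pi'})+L_\pi^\perp$. This set is a Lipschitz image of a space of dimension less than $\dim V$, so it is null. Choose $\ell$ outside all such sets. Then the pools of $v^\pi$ are exactly the blocks of $\pi$. The entries of $\nabla\Psi(v^\pi)$ sum to zero on each block. They do not sum to zero on any nonempty proper subset of a block, since $v^\pi$ would then also be the minimizer for a finer partition.

The cone $C_\tau$ is generated, in each component, by the constants and the indicators of final segments. Hence $v\in C_\tau$ equals $v^\tau$ if and only if $\nabla\Psi(v)$ has sum zero on every pool and nonnegative sum on every final segment of a pool. In particular, $v^\tau=v^\pi$, where $\pi$ is the pool partition of $v^\tau$.

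Now fix $\pi$ and count the $\tau$ with $v^\tau=v^\pi$. The blocks must be listed in increasing order of their values. Given any arrangement of a block $B$, exactly one cyclic rotation makes all final sums nonnegative: the one that starts just after the unique maximum of the partial sums. The count is therefore $\prod_B(|B|-1)!$. This is also the number of $\sigma$ with cycle partition $\pi$.

Thus the two finite lists $(v^\tau)_\tau$ and $(v^\sigma)_\sigma$ are rearrangements of each other. This property survives limits. Let $\ell\to0$ and then $\mu\to0$. Since $\Phi_\mu\uparrow\Phi$, the minimizers converge to those of $\Phi+\varepsilon\|\cdot\|^2$. Finally let $\varepsilon\to0$. The minimum values converge to the infima of $\Phi$, and the minimizers converge to the minimizers of least norm when these exist. □

**Corollary 1.** *Fix any labels and any scores, and add $n$ irrelevant scores. Form a second problem by replacing the irrelevant scores with the cycle indicators of $n$ independent uniform permutations of the sample, used linearly. Then:*

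*(i) the two problems are separable with the same probability;*

*(ii) if the linear coefficients are restricted to $[-\lambda,\lambda]$, the fitted vectors $(f(x_i))_i$ minimizing (1) have the same distribution.*

**Proof:** Let $\Phi(v)$ be the loss of $\sum_jv_j+f_0$, minimized over the contribution $f_0$ of the other scores. For (i) use the loss $\sum_i(1-y_if(x_i))_+^2$. Its minimum on a polyhedral cone is attained, and is zero exactly in the separable case. For (ii) use (1), with $\Phi=+\infty$ when $\|v\|_\infty>\lambda$. By strict convexity of (1), $v$ determines the fitted vector. □

### 2.1. Example

Take the labels $(+1,+1,-1)$ and two irrelevant scores. The sample is separable unless the third point exceeds one of the others in both scores. The probability of separation is therefore $\int_0^1\!\int_0^1(1-uv)^2\,du\,dv=11/18$. With two random permutations, separation fails when the third point shares both of its cycles with one of the others. The probability of separation is $1-2(1/2)^2+(1/3)^2=11/18$.

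## 3. The learning capacity of PAV-AdaBoost

Suppose now that all $n$ scores are irrelevant and that the labels are fair coin tosses. Let $P_{m,n}$ be the probability of separation. Write $\gamma$ for Euler's constant, $H_t$ for the harmonic numbers, and $\mathcal N$ for the standard normal distribution function. For large $n$, let $t_n$ be the larger root of $t=n(\ln t+\gamma-2)$, and put

$$s_n=t_ne^{n/t_n},\qquad m_n=2s_n=2n(\ln n+\ln\ln n+\gamma-1+o(1)). \tag{2}$$

**Theorem 2.** *If $n\to\infty$ and $(m-m_n)/\sqrt{3m_n}\to x$, then $P_{m,n}\to\mathcal N(-x)$.*

Represent each point by the 0–1 vector recording which cycles contain it. Deleting points from the cycles of a uniform permutation leaves a uniform permutation. So the probability that $s$ given points have linearly independent vectors depends only on $s$ and $n$. Call it $p_n(s)$.

**Lemma 1.** *Let $s$ be binomial with parameters $(m,1/2)$, and let $n'=\lceil2\log_2m\rceil<n$. Then*

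$$E\,p_{n-n'}(s)-1/m\le P_{m,n}\le E\,p_n(s).$$

**Proof:** By the theorems of Whitney and Zaslavsky (see Stanley, 2007), the number of linearly separable labelings of $m$ nonzero vectors equals the number of subsets containing no broken circuit. A broken circuit is a minimal dependent set with its first element removed. By Corollary 1, $P_{m,n}$ is therefore the probability that a uniformly random subset $S$ contains no broken circuit. Such a subset is independent, which gives the upper bound.

Conversely, $S$ contains no broken circuit if $S\cup\{i\}$ is independent for every $i$. Suppose the first $n-n'$ permutations already make $S$ independent. Then $S\cup\{i\}$ has at most one dependence $w$, up to scale. A further permutation preserves $w$ only if $w$ sums to zero on all its cycles. By Theorem 1 with $\Phi=\langle w,\cdot\rangle$, this is as likely as that all final sums of $w$ are nonnegative in a random order. That requires the first nonzero entry to be negative and the last to be positive, which has probability at most $1/2$. A union bound over $i$ costs $m2^{-n'}\le1/m$. □

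**Lemma 2.** *If $(s-s_n)/\sqrt{s_n}\to x$, then $p_n(s)\to\mathcal N(-x)$.*

**Proof:** Repeatedly delete a point that is the only remaining point of some cycle. Every linear dependence vanishes at the deleted points. The set that remains, the *core*, does not depend on the order of deletion. Let $t$ be its size.

*The distribution of the core.* We may also run the deletion with a set $I$ of points protected. It ends at a given $T\supseteq I$ exactly when two events occur:

- All points outside $T$ can be deleted while $T$ is kept.
- The permutations induced on $T$ have no fixed points outside $I$.

The first event does not involve $I$ and depends only on the cycles disjoint from $T$. These cycles are independent of the induced permutations. Taking $I$ empty shows that, given the core, the induced permutations are independent uniform derangements.

Let $D_t^{(c)}$ count the permutations of $t$ points whose fixed points lie in a prescribed set of size $c$. Comparing $|I|=c$ with $I=\emptyset$, and averaging over $I$, gives

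$$P(t\ge s/2)\le E\left[\frac{\binom tc}{\binom sc}\Big(\frac{D_t^{(c)}}{D_t^{(0)}}\Big)^n;\ t\ge s/2\right]\le1 , \tag{3}$$

because the middle term is the probability that the protected core has at least $s/2$ points.

*The size of the core.* If $t<s/2$, the first $u=\lfloor s/2\rfloor$ deleted points contain $u$ whole cycles. For a fixed set of $u$ points, the number of cycles of one permutation inside it is a sum of independent Bernoulli variables with means $1/l$, $s-u<l\le s$. These means sum to at most one. Since $u/n\to\infty$, for large $n$ we get

$$P(t<s/2)\le2^s(en/u)^u\le e^{-s}.$$

Let $X=(t/s)(1+1/t)^n$ when $t\ge s/2$, and $X=0$ otherwise. For large $t$,

$$\frac{D_t^{(1)}}{D_t^{(0)}}=1+\frac1t+O\Big(\frac1{t!}\Big),\qquad \frac{D_t^{(2)}}{D_t^{(0)}}=1+\frac2t+\frac1{t(t-1)}+O\Big(\frac1{t!}\Big)\ge\Big(1+\frac1t\Big)^2 .$$

So (3) with $c=1$ gives $EX=1+O(s^{-2})$, and hence $E(s-t)=O(n)$. Also $(t/s)^2-\binom t2/\binom s2=O((s-t)/s^2)$, so (3) with $c=2$ gives $EX^2\le1+O(n/s^2)$. It follows that $te^{n/t}=s+O_P(\sqrt n)$. The derivative of $te^{n/t}$ is $1+o(1)$ in this range, and $n=o(s_n)$. Therefore

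$$t=t_n+(x+o_P(1))\sqrt{s_n}. \tag{4}$$

*The rank of the core.* Condition on a core of size $t\sim n\ln n$, and let $K$ be the total number of cycles of the $n$ derangements. The indicators of the cycles of each permutation sum to the same vector, so the rank is at most $K-n+1$. Thus the core is dependent if $K<t+n-1$. We claim that, uniformly in $u\ge0$,

$$P(\text{the core is dependent and }K\ge t+n+u)\le2^{1-u}+o(1). \tag{5}$$

Reducing a primitive integer dependence modulo 2 gives a nonempty set $A$ that meets every cycle in an even number of points. Call such a set *even*. Its size $q$ is an even number.

First let $q\le t/10$. A uniform permutation of $q$ points has only even cycles with probability $2^{-q}\binom q{q/2}\le q^{-1/2}$. So $A$ is even for one derangement with probability at most $3q^{-1/2}$. If $q<36$, then with probability bounded away from zero the cycle through a given point of $A$ has length at most $t/100$ and misses the rest of $A$. Hence for every $q$ the probability is also at most a constant $c_0<1$. The sets with $q\le n/\ln^2n$ contribute at most $e^{o(n)}c_0^n$ to (5). There are at most $e^{t/3}$ other sets with $q\le t/10$, and they contribute at most $\exp((\frac13-\frac12+o(1))n\ln n)$. Both bounds tend to zero.

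Now let $q>t/10$ and put $z=1-2q/t$. For a derangement with $c$ cycles,

$$2^c\,\mathbf 1\{A\text{ is even}\}=\sum_B(-1)^{|A\cap B|},$$

where $B$ ranges over the unions of cycles. Let $e_b=D_b^{(0)}/b!$, and let $\kappa_b$ be the average of $(-1)^{|A\cap B|}$ over all sets $B$ of size $b$. The expectation of the last display is

$$Z_A=\sum_{b=0}^t\frac{e_be_{t-b}}{e_t}\,\kappa_b .$$

Since $q$ is even, $\kappa_{t-b}=\kappa_b$. Comparing sampling with and without replacement gives $\kappa_b=z^b+O(b^2/t)$. Integrating the binomial distribution over its parameter gives

$$\sum_b\kappa_b=(t+1)\int_0^1(1-2p)^q\,dp=\frac{t+1}{q+1}=\frac2{1-z}+O(1/t).$$

Write $e_b=e^{-1}+\epsilon_b$. Then $|\epsilon_b|\le1/(b+1)!$ and $\sum_{b\ge0}\epsilon_bz^b=(e^{-z}-e^{-1})/(1-z)$. Moreover $e_be_{t-b}/e_t=e^{-1}+\epsilon_b+\epsilon_{t-b}+O(2^t/t!)$. Combining these facts, for an absolute constant $C$,

$$Z_A=\frac{2e^{-z}}{1-z}+O(1/t)\le2\exp(Cz^2+C/t),\qquad -1\le z\le0.8 .$$

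By Markov's inequality the large sets contribute at most $2^{-t-n-u}\sum_AZ_A^n$ to (5). For a uniformly random $A$, the number $z$ is an average of $t$ random signs, so $Ee^{Cnz^2}\le(1-2Cn/t)^{-1/2}\to1$. This proves (5).

*The number of cycles.* In a derangement the expected number of cycles of length $l\ge2$ is $e_{t-l}/(le_t)$. The expected number of ordered pairs of distinct cycles of lengths $l,l'\ge2$ is $e_{t-l-l'}/(ll'e_t)$. Summing shows that the number of cycles has mean $H_t-1+O(1/t)$ and variance $\ln t+O(1)$. Its fourth central moment is $O(\ln^2t)$, by comparison with a uniform permutation. By Lyapunov's theorem, $K-n-t$ is asymptotically normal with variance $(1+o(1))s_n$ and mean

$$n(H_t-2)-t+o(1)=-(1+o(1))(t-t_n)+o(1).$$

The lemma follows from (4) and from (5) with $u=\ln n$. □

**Proof of Theorem 2:** Replacing $n$ by $n-n'$ changes $s_n$ by only $O(\ln^2n)$. For the binomial variable in Lemma 1, $(s-s_n)/\sqrt{s_n}$ converges in distribution to $x\sqrt{3/2}+Z/\sqrt2$, where $Z$ is standard normal. By Lemma 2, both bounds in Lemma 1 tend to $E\,\mathcal N(-x\sqrt{3/2}-Z/\sqrt2)=\mathcal N(-x)$. □

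## 4. Overtraining in the presence of a signal

Let $U=(U^1,\dots,U^r)$ be a fixed number $r\ge1$ of informative scores, and let $Y$ be a nonconstant label. We assume that the law of $(U^1,\dots,U^r,Y)$ has a density between $1/\Lambda$ and $\Lambda$ with respect to the product of its marginals, for some constant $\Lambda$. These scores may be dependent, and discrete or continuous. No model for $Y$ given $U$ is assumed.

Let $\mathcal F$ be the set of sums $\sum_jk_j(U^j)$ with bounded non-decreasing $k_j$. With $Z$ an independent standard normal variable, define

$$\alpha=\inf_{f\in\mathcal F}E\,(Z-Yf(U))_+^2 . \tag{6}$$

**Theorem 3.** *Take $m$ independent copies of $(U,Y)$ and add $n$ irrelevant scores. Suppose that $m\to\infty$ and $n\ln m/m\to a\in(0,\infty)$. The probability that the sample is separable tends to $1$ if $a>\alpha$ and to $0$ if $a<\alpha$.*

Taking $f=0$ shows that $\alpha\le1/2$. Equality holds for fair labels independent of $U$, in agreement with (2). If $U$ is a single binary score obtained by flipping a fair label with probability $0.1$, then $\alpha\approx0.26$.

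We need two lemmas. The first allows the loss in (6) to be truncated. Put

$$\psi_M(x)=\min(x_+^2,M^2),\qquad \alpha_M=\inf_{f\in\mathcal F}E\,\psi_M(Z-Yf(U)).$$

**Lemma 3.** *We have $\alpha_M\uparrow\alpha$ as $M\to\infty$, and $\alpha>0$.*

**Proof:** Choose $f_M$ within $1/M$ of the infimum. Both labels have conditional probability bounded below, so $E\min(f_M^2,M^2)$ is bounded. The same holds under the product of the marginals, so the $f_M$ are tight under that law. If a sum of independent variables lies in an interval with probability $1-\varepsilon$, then each summand lies in some interval of the same length with at least that probability. Hence the components of $f_M$, centered at their medians, are tight, and the sum of the medians is bounded.

By Helly's theorem a subsequence converges almost everywhere to a finite sum $f$ of non-decreasing components. Fatou's lemma gives $0<E(Z-Yf)_+^2\le\lim\alpha_M$. Thus $f$ is square integrable, also under the product law, and therefore so is each component. Clipping the components gives members of $\mathcal F$ that converge to $f$ in $L^2$. Hence $\alpha\le\lim\alpha_M$. The reverse inequality is immediate. □

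For a closed convex cone $Q\subseteq\mathbb R^N$, let $\Pi_Q$ be the projection onto $Q$ and let $g$ be a standard normal vector. The *statistical dimension* of $Q$ (Amelunxen et al., 2014) is

$$\delta(Q)=E\|\Pi_Qg\|^2=E\max_{w\in Q}\{2\langle g,w\rangle-\|w\|^2\}.$$

The second lemma bounds how much dimension random constraints can remove. Its proof is in the appendix.

**Lemma 4.** *Fix $C,\varepsilon>0$, $0<\beta<1$ and a sequence $\eta_m\to0$. For each $m$, let $Q_0\subseteq\mathbb R^N$ be a polyhedral cone with $N\le Cm$, and let*

$$Q_l=\{w\in Q_{l-1}:B_l^{\mathsf T}w\in\Gamma_l\},\qquad 1\le l\le L\le m .$$

*Here the $B_l$ are independent random $N\times d_l$ matrices with $d_l\le\ln^2m$, and $\Gamma_l$ is $\{0\}$ or $[0,\infty)^{d_l}$. Suppose that for every $l$:*

*(i) for each orthogonal projection $J$ and unit vector $t$, we have $\big|\|JB_lt\|^2-\operatorname{tr}J\big|\le\eta_mm$, except with probability at most $\exp(-m^{\beta/2})$;*

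*(ii) for each $w\in Q_0$, we have $\|B_l^{\mathsf T}w\|\le\|w\|\ln^2m$, except with probability at most $m^{-10}$;*

*(iii) for each $w\in Q_0$, we have $E\operatorname{dist}^2(B_l^{\mathsf T}w,\Gamma_l)\le\rho_l\|w\|^2$.*

*If $\sum_l\rho_l\le\delta(Q_0)-\varepsilon m$, then $P(Q_L\ne\{0\})\to1$.*

We will check (i) with Talagrand's (1995) inequality. In the form we need, a convex 1-Lipschitz function of independent vectors of norm at most $b$ differs from its median by more than $u$ with probability at most $4\exp(-u^2/16b^2)$. Its median is therefore within $O(b)$ of its root mean square when the function is nonnegative. Taking $u=m^{1/2-\beta/5}$ shows that (i) holds whenever $B_lt$ consists of independent centered blocks of norm at most $m^{(1-\beta)/2}$ and has identity covariance, apart from $o(m)$ coordinates that vanish. Adding a vector of bounded norm does not affect this conclusion.

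### 4.1. Long and short categories

By Corollary 1 we may work with cycles. The cycle partition of a uniform permutation can be generated as follows (Pitman, 2006). Break a unit stick by repeatedly removing a uniform fraction of what remains. Regard the pieces as the probabilities of categories, and let the points choose categories independently. The occupied categories are the cycles. The lengths of the pieces have intensity $dp/p$, and the negative logarithms of the successive remainders form a unit Poisson process.

Fix a small $\beta>0$. Call a category *long* if its probability is at least $m^{\beta-1}$, and *short* otherwise. Let score $j$ have $d_j+1$ long categories. With probability tending to one:

(a) For every $j$ we have $0\le d_j\le\ln^2m$, and at most $2m^\beta\ln^2m$ points lie in short categories of score $j$.

(b) $\sum_jd_j=((1-\beta)a+o(1))m$.

(c) The total number of occupied short categories is $(\beta a+o(1))m$.

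For (a), the Poisson tail shows that every stick falls below length $m^{\beta-1}$ in fewer than $\ln^2m-1$ steps. Its short categories then have total probability at most $m^{\beta-1}\ln^2m$, and Chernoff's bound applies. For (b), the variable $d_j+1$ has mean $(1-\beta)\ln m$ and second moment $O(\ln^2m)$, so Chebyshev's inequality applies. For (c), there are $(a+o(1))m$ cycles in all, and with probability tending to one every long category is occupied.

Given $d+1$ categories whose probabilities sum to one and are each at least $m^{\beta-1}$, let $\xi$ list an orthonormal basis of the centered functions of the category. Then

$$E\xi=0,\qquad E\xi\xi^{\mathsf T}=I_d,\qquad\|\xi\|^2\le m^{1-\beta}. \tag{7}$$

The last bound holds because $\|\xi\|^2=1/p-1$ on a category of probability $p$.

### 4.2. Proof of Theorem 3 above the threshold

Let $a>\alpha$. Choose $f\in\mathcal F$ and $\omega>0$ such that $b_i=Y_if(U_i)-\omega$ satisfies $\alpha':=E(Z-b_i)_+^2<a$. Then choose $\beta,\kappa>0$ with

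$$\alpha'<(1-\beta)a/(1+\kappa^2). \tag{8}$$

Condition on the stick lengths. For each score, merge the short categories into one of the long ones and form $\xi$ as in (7). Let $\phi_i\in\mathbb R^d$, where $d=\sum_jd_j$, be the concatenation of these vectors for point $i$. As a function of $i$, each coordinate of $\phi_i$ is a linear combination of cycle indicators.

Consider the cone of pairs $w=(\theta,s)\in\mathbb R^d\times\mathbb R$ satisfying

$$\|\theta\|\le\kappa s,\qquad\|\theta\|_\infty\le s\ln m/\sqrt m .$$

If $g=(g',g_0)$ is standard normal, this cone contains $(g',\|g'\|/\kappa)$ with probability tending to one. Projecting $g$ on that ray shows that the statistical dimension is at least $(1-o(1))d\kappa^2/(1+\kappa^2)$. By monotone convergence the same bound holds for some polyhedral subcone $Q_0$.

Apply Lemma 4 with one constraint for each point, taking $B_i=(Y_i\phi_i,\kappa b_i)$ and $\Gamma_i=[0,\infty)$. Condition (i) follows from (7), conditionally on $(U_i,Y_i)$. For $w\in Q_0$, the variable $\langle\phi_i,\theta\rangle$ is independent of $(U_i,Y_i)$ and has variance at most $\kappa^2s^2$. It is a sum of independent centered terms bounded by $sm^{-\beta/2}\ln^2m$. Bernstein's inequality gives (ii). The central limit theorem and the boundedness of fourth moments give, uniformly on $Q_0$,

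$$E(B_i^{\mathsf T}w)_-^2=E(\|\theta\|Z-\kappa sb_i)_+^2+o(s^2)\le\kappa^2(\alpha'+o(1))\|w\|^2 .$$

Here we used that $E(cZ-b)_+^2$ increases with $c\ge0$. Thus (iii) holds with $\sum_i\rho_i=\kappa^2(\alpha'+o(1))m$.

By (b) and (8), Lemma 4 yields a nonzero $(\theta,s)\in Q_m$ with probability tending to one. Necessarily $s>0$, and then

$$Y_i\big(f(U_i)+\langle\phi_i,\theta\rangle/(\kappa s)\big)\ge\omega\quad\text{for all }i.$$

So the sample is separable. □

### 4.3. Proof of Theorem 3 below the threshold

Let $a<\alpha$, and fix $\varepsilon>0$ with $a+4\varepsilon<\alpha$. Let $W\subseteq\mathbb R^m$ be spanned by the indicators of the short categories. By (c) we may assume $\dim W\le\beta m$. Define the polyhedral cones

$$\mathcal V=\{(f(U_i))_i+u:f\in\mathcal F,\ u\in W\},$$

$$Q_0=\Big\{w:\ \langle w,v\rangle\le0\ \text{ for all }v\in\mathcal V,\quad 0\le Y_iw_i\le\frac{\ln m}m\sum_lY_lw_l\ \text{ for all }i\Big\}.$$

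A separating vector would have positive inner product with every nonzero $w\in Q_0$. It therefore suffices to find a nonzero $w\in Q_0$ that is orthogonal to all cycle indicators.

We first show that, for small $\beta$,

$$\delta(Q_0)\ge(\alpha-3\varepsilon)m\quad\text{with probability tending to one.} \tag{9}$$

Condition on $W$, and choose $M$ with $\alpha_M>\alpha-\varepsilon$. Maximize $2\langle g,w\rangle-\|w\|^2$ over the $w$ that satisfy $\langle w,v\rangle\le0$ on $\mathcal V$ and $0\le Y_iw_i\le M$. By the minimax theorem the value is

$$\inf_{v\in\mathcal V}\sum_i\max_{0\le c\le M}\{2cY_i(g_i-v_i)-c^2\}\ \ge\ \inf_{v\in\mathcal V}\sum_i\psi_M(Y_i(g_i-v_i)). \tag{10}$$

For fixed $f$ and $u$, each term on the right has expectation at least $\alpha_M$, because $f+u_i\in\mathcal F$. We need this estimate uniformly in $(f,u)$. It is enough to consider rational step functions and a countable dense subset of $W$, so no question of measurability arises.

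Write $\psi_M(x)=\int_0^M2b\,\mathbf 1\{x>b\}\,db$. Fix $b$ and put $z_i=g_i-bY_i$. Suppose that the sets $\{i:Y_i(z_i-v_i)>0\}$, for $v\in\mathcal V$, shatter a set $S$ of $\lceil2\beta m\rceil$ points. Then the restriction $\mathcal V_S$ meets every closed orthant with vertex $z_S$. Being closed and convex, it contains $z_S$.

At the cost of a factor $\Lambda^{|S|}$, we may bound the probability that $z_S\in\mathcal V_S$ under the product of the marginals. We may also break ties at random, since this only enlarges $\mathcal V_S$. Apply Theorem 1 to the $r$ resulting orderings of $S$, with $\Phi(v)=\operatorname{dist}^2(z_S-\sum_jv_j,W_S)$. The probability is at most the probability that $z_S$ lies in the span of $W_S$ and the cycle indicators of $r$ random permutations of $S$. As $z_S$ has a density, this requires at least $\beta m$ cycles. Hence some such $S$ is shattered with probability at most

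$$2^m\Lambda^m\big(erH_m/(\beta m)\big)^{\beta m}\to0 .$$

Symmetrization, Sauer's lemma and the maximal inequality for finitely many Rademacher sums now apply at each level $b$. They bound the expected uniform deviation of the last sum in (10) by $O(M^2m\sqrt{\beta\ln(1/\beta)})+o(m)$. Choose $\beta$ so that this is less than $\varepsilon m/2$. By the bounded differences inequality, the value (10) is at least $(\alpha-2\varepsilon)m$ with probability tending to one.

On this event, and when $\|g\|\le2\sqrt m$, the maximizer satisfies $\sum_iY_iw_i\ge\|w\|^2/M\ge c_1m$ for a constant $c_1>0$. So it lies in $Q_0$ for large $m$. Averaging over $g$ proves (9).

Now condition on the $(U_i,Y_i)$, on the stick lengths, and on the contents of the short categories. This fixes $Q_0$. Let $B_j$ be the $m\times d_j$ matrix whose $i$th row is zero if point $i$ lies in a short category of score $j$. Otherwise the row is the vector $\xi$ of (7) for the conditional distribution on the long categories. Take $\Gamma_j=\{0\}$.

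Condition (i) of Lemma 4 follows from (a) and (7). On $Q_0$ we have $\|w\|_\infty\le\|w\|\ln m/\sqrt m$, so Bernstein's inequality, applied to each column, gives (ii). Condition (iii) holds with $\rho_j=d_j$. By (b) and (9), with probability tending to one there is a nonzero $w\in Q_0$ with $B_j^{\mathsf T}w=0$ for all $j$. This $w$ is also orthogonal to $W$ and to the constants. It is therefore orthogonal to every cycle indicator. □

## 5. Discussion

For a single isotonic least squares fit, the connection between pools and cycles is classical (Sparre Andersen, 1954; Miles, 1959), and the rotation argument in Theorem 1 is that of Spitzer (1956). Euclidean projections onto the chambers of a hyperplane arrangement obey related identities (Klivans & Swartz, 2011; Kabluchko, 2023). For finite $\Phi$, the statement about optimal values can also be obtained from Zaslavsky's region count inside an open convex set. Kabluchko, Vysotsky, and Zaporozhets (2017) count the Weyl chambers met by a subspace in general position, a hypothesis that fails here. The point of Theorem 1 is that the classical law survives an arbitrary convex coupling of many isotonic fits. The worst-case number of pools in one binary fit is a different question, treated by Rossellini et al. (2026).

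Passing to a core and then taking a first moment, as in Lemma 2, is the strategy used for random linear equations modulo 2 (Dubois & Mandler, 2002). Formula (6) has the form found by Candès and Sur (2020), with linear functions replaced by $\mathcal F$. For Gaussian equality constraints, Lemma 4 follows from Amelunxen et al. (2014). Extensions to other distributions under moment or tail conditions are due to Oymak and Tropp (2018) and Montanari et al. (2023). Our features have densities as low as $m^{\beta-1}$ and we need exact feasibility, so we gave a direct proof that adds one constraint at a time, in the manner of the cavity method.

The results identify a range in which the two forms of AdaBoost behave differently. In the setting of Theorem 3, suppose that $(\alpha+\varepsilon)m/\ln m\le n=o(m)$. Linear AdaBoost has VC dimension $o(m)$, so its training and test errors agree asymptotically. PAV-AdaBoost with large enough $\lambda$ has training error zero, although the Bayes error is positive. Theorem 1 also supplies a finite-sample test of relevance from a single fit. If a ridge penalty is added to make the components unique, the number of pools of an irrelevant score is stochastically at most the number of cycles of a random permutation, whatever the labels and the other scores may be.

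Three limitations remain. The irrelevant scores must be independent. Theorem 3 keeps the number of informative scores fixed. Finally, we have located the onset of perfect fitting but have not computed the test error on either side of it.

## Appendix

Here we prove Lemma 4. Fix $l$ and omit it from the notation. Condition on $Q=Q_{l-1}$, and suppose that $\delta=\delta(Q)\ge\varepsilon m/2$. Let $g$ be a standard normal vector independent of $B$. All estimates below are uniform in $l$ and $Q$.

The function $F(z)=\|\Pi_Qz\|^2$ is the squared distance from $z$ to the polar cone of $Q$. It is convex, with Lipschitz gradient $2\Pi_Qz$. Almost everywhere its Hessian is $2J(z)$, where $J(z)$ is the orthogonal projection onto the span of the smallest face containing $\Pi_Qz$. Theorem 6.1 of Amelunxen et al. (2014) gives

$$P(\operatorname{tr}J(g)\le\delta-u)\le4\exp\big(-u^2/(8N+8u)\big). \tag{11}$$

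Let $\Gamma^*=\mathbb R^d$ if $\Gamma=\{0\}$, and $\Gamma^*=\Gamma$ otherwise. The polar of an intersection of polyhedral cones is the sum of their polars. Hence

$$\|\Pi_{Q_l}g\|^2=\min_{t\in\Gamma^*}\varphi(t),\qquad\varphi(t)=F(g+Bt). \tag{12}$$

We show that $\varphi$ has curvature at least about $2\delta$ near the origin.

Put $c=\delta-2\eta_mm-m^{3/4}$. Call a pair $(z,B)$ *bad* if $B^{\mathsf T}J(z)B$ has an eigenvalue less than $c$. Apply (i) on a $1/4$-net of the unit sphere of $\mathbb R^d$, which has at most $9^d$ points, and use (11). This shows that $(g,B)$ is bad with probability at most $\exp(-m^{\beta/3})$. Taking $J=I$ shows likewise that $\|B\|^2\le2Cm$, except with at most that probability. We work on this last event.

Let $R=\ln^3m/\sqrt m$. For any vector $v$ and Borel set $A$, the Cauchy–Schwarz inequality gives

$$P(g+v\in A)\le e^{\|v\|^2/2}P(g\in A)^{1/2}.$$

If $\|t\|\le2R$, then $\|Bt\|^2\le8C\ln^6m$. Apply the inequality conditionally on $B$, with $v=Bt$, and average over $B$ by Jensen's inequality. It follows that $(g+Bt,B)$ is bad with probability at most $\exp(-m^{\beta/4})$. By Fubini's theorem and Markov's inequality, except with probability $m^{-10}$, such $t$ fill at most a fraction $m^{10}\exp(-m^{\beta/4})$ of the ball of radius $2R$.

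Let $\tilde\varphi(t)$ be the average of $\varphi$ over the ball of radius $m^{-3}$ about $t$. The volumes of the large and small balls have ratio at most $\exp(3\ln^3m)$. So for $\|t\|\le R$, the bad points fill at most a fraction $1/m$ of the small ball. On $\|t\|\le R$ the Hessian of $\tilde\varphi$ is therefore at least $2c'I$, where $c'=c(1-1/m)=(1-o(1))\delta$. Since $\nabla\varphi$ is $O(m)$-Lipschitz, averaging changes $\varphi$ and $\nabla\varphi$ by $O(m^{-2})$. With $u=B^{\mathsf T}\Pi_Qg$ we obtain

$$\varphi(t)\ge\varphi(0)+2\langle u,t\rangle+c'\|t\|^2-O(m^{-2}),\qquad\|t\|\le R. \tag{13}$$

The vector $\Pi_Qg$ lies in $Q_0$ and is independent of $B$. By (ii), $\|u\|=O(\sqrt m\ln^2m)$ except with probability $O(m^{-10})$. In that case (13) gives $\varphi(t)>\varphi(0)$ whenever $\|t\|=R$. By convexity the minimum in (12) is attained inside the ball. Minimizing (13) over $\Gamma^*$ shows that, outside an event of probability $O(m^{-10})$,

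$$\|\Pi_Qg\|^2-\|\Pi_{Q_l}g\|^2\le\min\{\operatorname{dist}^2(u,\Gamma)/c',\ \ln^5m\}+O(m^{-2}).$$

The left side never exceeds $\|g\|^2$, so the exceptional event contributes $O(m^{-4})$ to its expectation. Averaging over $g$ gives

$$\delta(Q_{l-1})-\delta(Q_l)\le X_l+X_l',$$

where $0\le X_l\le\ln^5m$ and $X_l'\ge0$. Given the past, $X_l'$ has expectation $O(m^{-2})$. By (iii), $X_l$ has conditional expectation at most $\rho_l\delta/c'=(1+o(1))\rho_l$.

Stop the process when $\delta(Q_l)$ first falls below $\varepsilon m/2$. Apply Azuma's inequality to the $X_l$ and Markov's inequality to the $X_l'$. With probability tending to one, the total decrease up to and including the stopping step is at most

$$(1+o(1))\sum_l\rho_l+o(m)\le\delta(Q_0)-\varepsilon m+o(m).$$

On this event the process is never stopped. Hence $\delta(Q_L)>0$, and so $Q_L\ne\{0\}$. □
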